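# Improved Approximation Algorithms for Interval Stabbing with at most $k$ Intervals per Row

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interval stabbing problem, each of a given set of horizontal intervals must be met at least once by a cheapest selection of columns and rows of a grid. For unit weights and at most $k$ intervals per row, Kovaleva and Spieksma obtained the ratio $1/(1-(1-1/k)^k)=\frac{e}{e-1}-\Theta(1/k)$. We give two randomized algorithms that improve on it. The first has a smaller ratio for every $k\ge2$ and allows arbitrary weights; for $k=2$ it replaces $4/3$ by $1.226$. The second, for equal column weights and large $k$, has ratio $\frac{e}{e-1}-(\log k)^{-5-o(1)}$. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm gains more than $O(\log\log k/\log k)$ over $\frac e{e-1}$, even for unit weights.

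# 1 Introduction.

An instance of the *weighted interval stabbing problem* consists of a grid whose columns and rows carry positive weights, together with a set of horizontal intervals. Each interval lies on one row and meets one or more consecutive columns. We seek a set of columns and rows of least total weight that meets, or *stabs*, every interval. Thus all demands in this paper are unit. As in Kovaleva and Spieksma [11], $\mathrm{WISP}_k$ denotes the case where no row carries more than $k$ intervals, and $\mathrm{ISP}_k$ its restriction to unit weights. We write
$$\gamma=\frac e{e-1},\qquad \sigma_k=\frac1{1-(1-1/k)^k},\qquad \beta_k=\frac1{1-\frac{2k-3}{(2k-2)e}}.$$

**Motivation.** Think of columns as moments at which a service can be run, and of a row as a client with at most $k$ time windows. Either the service runs in each of these windows, or the client must be compensated. For unrestricted $k$ the best ratio is $\gamma$, as recalled below. We ask how much a bound on $k$ helps.

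**Literature.** Stabbing by lines was studied by Hassin and Megiddo [8], and Gaur et al. [6] gave a 2-approximation for rectangles. Kovaleva and Spieksma [11, Theorem 4.1] proved that their deterministic algorithm *STAB* has ratio $\sigma_k$ for $\mathrm{ISP}_k$; for arbitrary weights they report the ratio $\gamma$. They also showed that $\sigma_2=4/3$ and $\gamma$ are the integrality gaps of the natural LP for $k=2$ and $k=\infty$. Elbassioni and Ray [5] rederived the bound $\gamma$ using a uniform random threshold and randomly shifted point sets, and we use both devices. Elbassioni, Gajjala and Ray [4] showed that $\gamma-\varepsilon$ is NP-hard for unrestricted $k$, relying on the proof of Khot's Unique Games Conjecture [9] in the preprint [14]. We know of no earlier improvement on $\sigma_k$ for any finite $k\geq2$.

**Our results.** Our algorithms are randomized, and their ratios refer to expected cost.

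- Algorithm *BLOCK* has ratio $\beta_k+\varepsilon$ for $\mathrm{WISP}_k$, and $\beta_k<\sigma_k$ for all $k\ge2$. For weighted instances with $k=2$ this matches the integrality gap of the relaxation we use (Section 3).
- For equal column weights and large $k$, algorithm *HALF* has ratio $\gamma-\Omega\big(1/((\log k)^5(\log\log k)^4)\big)$ (Subsection 4.1).
- Under the Unique Games Conjecture, a ratio $\gamma-C\log\log k/\log k$ for $\mathrm{ISP}_k$ is NP-hard under randomized reductions, for a constant $C$ and large $k$ (Subsection 4.2).

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\sigma_k$ | 1.3333 | 1.4211 | 1.4629 | 1.4874 |
| $\beta_k$ | 1.2254 | 1.3810 | 1.4421 | 1.4747 |

Hence, under these complexity assumptions, the best possible gain over $\gamma$ for $\mathrm{ISP}_k$ is $(\log k)^{-\Theta(1)}$, whereas the gain guaranteed in [11] is $\Theta(1/k)$.

Several ideas are borrowed. Configuration LPs over blocks were used for job interval selection by Chuzhoy et al. [3]. Gaussian projection followed by a union bound over a bounded degree appears in Halperin's vertex cover algorithm [7], whose hardness counterpart is due to Austrin et al. [2]. Lemma 4.4 adapts the second-moment argument for dilations of Alon and Peres [1]. Like [4], our reduction lifts the gap instance of [11] in the spirit of Kumar et al. [12]. It uses influence decoding as in [10] and random sparsification as in [15].

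# 2 Preliminaries.

Number the columns $1,\dots,t$. Column $c$ has weight $w_c$ and row $r$ has weight $v_r$. We write $[a:b]=\{a,\dots,b\}$ and $x_+=\max(x,0)$. A *range* is a possibly empty set of consecutive columns, and we identify an interval with the range it meets. A set of columns *clears* a row if it stabs all intervals of that row. Adding the uncleared rows turns any set of columns into a solution.

With $y(J)=\sum_{c\in J}y_c$, the natural relaxation is
$$\min\ \sum_c w_cy_c+\sum_r v_rz_r\quad\text{s.t.}\quad z_r+y(I)\ge1\ \ (I\text{ an interval of row }r),\qquad 0\le y,z\le1.\tag{1}$$
For a feasible $(y,z)$ put
$$\ell_r=1-z_r,\qquad F_c=y_1+\dots+y_c,\qquad Y=F_t,\qquad Z=\sum_rv_rz_r.$$
The *span* of a range $[c:c']$ is $(F_{c-1},F_{c'}]$. A set of real numbers *selects* column $c$ if it meets $(F_{c-1},F_c]$. For $x\le x'$ define the range
$$J(x,x')=\{c:\ x\le F_{c-1},\ F_c\le x'\}.$$
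Note that $y(J(x,x'))\le x'-x$.

**Lemma 2.1.** *(a) If $\theta$ is uniform in $[0,s)$, then $\theta+s\mathbb Z$ selects a column of a range $J$ with probability $\min(1,y(J)/s)$.*

*(b) Let $0=p_0<p_1<\dots<p_n$ with $p_n\ge Y$. If these points select no column of a range $J$ with $y(J)>0$, then its span lies in some gap $(p_i,p_{i+1})$. In particular $y(J)<p_{i+1}-p_i$ and $J\subseteq J(p_i,p_{i+1})$.*

**Proof.** A column of $J$ is selected exactly when a point lies in the span of $J$, which is a half-open interval of length $y(J)$. □

Suppose that all columns have weight 1. For $s\in(0,1]$ let $\kappa(s)$ be the least number of columns clearing all rows with $\ell_r\ge s$. The greedy algorithm for stabbing intervals by points finds such a set. The resulting *threshold solution* costs at most
$$T(s)=\kappa(s)+\sum_{r:\ell_r<s}v_r .$$
These are the solutions on which *STAB* is based. The points $s,2s,\dots$ show that $\kappa(s)\le Y/s$. Therefore
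$$\gamma\int_{1/e}^1T(s)\,ds\ \le\ \gamma(Y+Z)-\gamma\int_{1/e}^1\Big(\frac Ys-\kappa(s)\Big)ds.\tag{2}$$
The left side is an average of values of $T$, and the last integrand is nonnegative.

Both lower bounds use the harmonic instance of [11], which we call a *gadget*. It has $m!$ columns. For each *level* $j\in[1:m]$ they are divided into $j$ equal ranges $K_{j,1},\dots,K_{j,j}$. With $P=\lfloor m/e\rfloor$, comparison with an integral gives
$$P\sum_{j=P+1}^m\frac1j=\frac me+O(1).\tag{3}$$

As is customary, we ignore finite precision in solving semidefinite programs and in sampling real numbers.

# 3 The Algorithm *BLOCK*.

Subsection 3.1 strengthens (1) and rounds the resulting LP. Subsection 3.2 bounds its integrality gap from below.

## 3.1 An approximation result.

Fix $\varepsilon>0$, and let $L=\lceil2/\varepsilon\rceil$ and $N=6L^2$. For each range $J$ introduce nonnegative variables $p_{J,S}$, for $S\subseteq J$ with $|S|\le N$, and $p_{J,*}$. Add to (1) the constraints
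$$\sum_Sp_{J,S}+p_{J,*}=1,\qquad Np_{J,*}\le y(J),\qquad\sum_{S\ni c}p_{J,S}\le y_c\quad(c\in J),\tag{4}$$
$$\sum_{S\text{ misses some interval }I\subseteq J\text{ of row }r}p_{J,S}\le z_r\qquad\text{for all }r.\tag{5}$$
This is a relaxation. Given a solution with column set $C$, put $p_{J,C\cap J}=1$ if $|C\cap J|\le N$, and $p_{J,*}=1$ otherwise. For fixed $\varepsilon$ it has polynomial size. Put
$$\alpha=\frac1{2k-2},\qquad A=\alpha+(1-\alpha)\Big(1-\frac1e\Big)=\frac1{\beta_k}.$$
The algorithm is shown in Figure 1. All shifts are independent and uniform over a period.

> 1. Solve (1), (4), (5).
> 2. Take the columns selected by $\theta+L\mathbb Z$. Call the maximal ranges of remaining columns *blocks*.
> 3. With probability $\alpha/A$ perform (a), and otherwise perform (b).
>    - (a) Independently in each block $J$, take $S$ with probability $p_{J,S}$, or, with probability $p_{J,*}$, take the columns of $J$ selected by $\theta_J+\frac16\mathbb Z$.
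>    - (b) Draw one $s$ uniformly from $[1/e,1]$. In each block $J$ take the columns selected by $\theta_J+s\mathbb Z$.
> 4. Add all uncleared rows.

Figure 1: Algorithm *BLOCK*.

**Theorem 3.1.** *For $k\ge2$ and fixed $\varepsilon>0$, BLOCK is a randomized $(\beta_k+\varepsilon)$-approximation algorithm for $\mathrm{WISP}_k$. Moreover, $\beta_k<\sigma_k$.*

**Proof.** Every block has $y(J)<L$, so $p_{J,*}\le L/N$. By Lemma 2.1(a), column $c$ is taken with probability at most
$$y_c\left(\frac1L+\frac\alpha A\Big(1+\frac{6L}N\Big)+\frac{1-\alpha}A\int_{1/e}^1\frac{ds}s\right)\le(\beta_k+\varepsilon)y_c .$$

It remains to show that a row with $z_r=z=1-\ell$ is added with probability at most $z/A$. We may assume $z<A$, which gives $\ell>1/(2e)>1/6$. Condition on Step 2. The unstabbed intervals of the row lie in $b$ blocks, which contain $n_1,\dots,n_b\ge1$ of them. If $b=0$ there is nothing to prove.

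In Step 3(a), spacing $1/6$ stabs every interval of the row in the block concerned. So, by (5) and independence, the row is cleared with probability at least $\ell^b$.

In Step 3(b), the row is cleared if $s\le\ell$. Otherwise put $x=1-\ell/s$. A union bound within each block shows that the row is cleared with probability at least
$$\prod_{i=1}^b(1-n_ix)_+\ \ge\ \psi_b(x):=(1-x)^{b-1}\big(1-(k-b+1)x\big)_+ .$$
Here we repeatedly used $(1-nx)_+(1-n'x)_+\ge(1-x)(1-(n+n'-1)x)_+$, which follows from $nn'\ge n+n'-1$. Substituting $x$ for $s$, we obtain
$$\begin{aligned}A\cdot\Pr[\text{row added}]&\le\alpha(1-\ell^b)+(1-\alpha)\int_\ell^1\big(1-\psi_b(1-\ell/s)\big)\,ds\\&=z+\alpha\ell\left(1-\ell^{b-1}-(2k-3)\int_0^z\frac{\psi_b(x)}{(1-x)^2}\,dx\right).\end{aligned}$$
The bracket is nonpositive for $b=1$. For the other values of $b$ we use the following lemma, proved in the appendix.

**Lemma 3.2.** *For $2\le b\le k$ and $0\le z<A$,*
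$$1-(1-z)^{b-1}\le(2k-3)\int_0^z\frac{\psi_b(x)}{(1-x)^2}\,dx .$$

This establishes the ratio. Finally,
$$1+k\ln\Big(1-\frac1k\Big)=-\sum_{i\ge1}\frac1{(i+1)k^i}>-\alpha>\ln(1-\alpha).$$
Hence $(1-1/k)^k>(1-\alpha)/e$, that is, $\beta_k<\sigma_k$. □

## 3.2 Tightness.

**Theorem 3.3.** *For fixed $N$ and $k\ge2$, the integrality gap of (1), (4), (5) for $\mathrm{WISP}_k$ is at least $1/(1-\frac{k-1}{ke})$, even with equal column weights. For $k=2$ this number is $\beta_2$.*

**Proof.** Place $k$ gadgets side by side, with $N$ extra columns between consecutive gadgets. All columns have weight 1. For each level $j$ and each choice of one level-$j$ range in every gadget, create a row with these $k$ intervals. Its weight is $\omega_j/j^k$, where $\omega_j=k-1$ for $j<m$ and $\omega_m=k-1+m$.

*Claim 1.* The LP value is at most $km-(k-1)m/e+O(1)$ as $m\to\infty$.

Put $y_c=P/m!$ in the gadgets, $y_c=1$ on the extra columns, and $z_r=(1-P/j)_+$ on level $j$. If $y(J)\ge N$, put $p_{J,*}=1$. Otherwise let $p_{J,\cdot}$ be the distribution of the set of columns of $J$ selected by a random shift of $\mathbb Z$. Such a range $J$ contains at most one interval of any row, so (4) and (5) hold by Lemma 2.1(a). The value follows from (3).

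*Claim 2.* Every solution costs at least $km$.

Suppose it uses $n_a$ columns in gadget $a$. The fraction of level-$j$ rows it clears is at most
$$\prod_a\min(1,n_a/j)\le\frac1k\sum_a\min(1,n_a/j)^k.$$
Its cost is therefore at least $\frac1k\sum_a\phi(n_a)$, where
$$\phi(n)=kn+\sum_j\omega_j\big(1-\min(1,n/j)^k\big).$$
Clearly $\phi(n)\ge km$ for $n=0$ and for $n\ge m$. For the remaining $n$,
$$\phi(n)\ge kn+(k-1)\int_n^m\big(1-(n/x)^k\big)dx+m\big(1-(n/m)^k\big)=km .$$

The theorem follows by letting $m$ grow. □

Thus, when rows are weighted, a comparison with this LP cannot certify a gain larger than $O(1/k)$ over $\gamma$.

# 4 Algorithm *HALF*.

In this section all columns have the same weight, normalized to 1. Subsection 4.1 obtains a much larger gain from a semidefinite relaxation. Subsection 4.2 limits the gain of any efficient algorithm.

## 4.1 An approximation result.

Add to (1) a number $\mu_J\in[0,1]$ and a unit vector $\xi_J$ for each range $J$, and a unit vector $\eta_r$ for each row. With $d(\xi,\xi')=\|\xi-\xi'\|^2/4$, impose
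$$\mu_J\ge1-y(J),\qquad d(\xi_J,\xi_{J'})\le y(J\triangle J')\qquad\text{for all ranges }J,J',\tag{6}$$
$$d(\xi_J,-\xi_{J'})\le y(K)-1+2\mu_K\qquad\text{if the range }K\text{ is the disjoint union of }J\text{ and }J',\tag{7}$$
$$\mu_J\le z_r,\qquad d(\xi_J,\eta_r)\le y(J)-\ell_r\qquad\text{if }J\text{ contains an interval of row }r,\tag{8}$$
and the triangle inequalities for $d$ on the vectors $\pm\xi_J$.

This program has polynomial size. To see that it is a relaxation, take an integral solution. Put $\xi_J=1$ and $\mu_J=0$ if $J$ contains a chosen column, and $\xi_J=-1$ and $\mu_J=1$ otherwise. Put $\eta_r=-1$ if row $r$ is chosen, and $\eta_r=1$ otherwise. The left side of (7) is then 1 exactly when both or neither of $J,J'$ contain a chosen column, and the right side is at least 1 in both cases. The other constraints are immediate.

We use the parameters
$$\delta=\frac1{2\lceil256\ln(40k)\rceil},\qquad L=\frac{30}\delta,\qquad\tau=\frac1{10^6L\lceil\ln L\rceil},\qquad\Delta=\frac{\tau^4}{10^6L}.$$
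A point $x\in[0,Y]$ is *loose* if $\mu_{J(x,x+1+\tau)}>\tau$. Divide $[0,Y]$ into *stretches* $[a,a+L]$, $a=0,L,2L,\dots$, and a remainder shorter than $L$. A stretch is *regular* if it contains no loose point. This is easy to test, since $J(x,x+1+\tau)$ changes only $O(t)$ times as $x$ moves.

Write $\xi(x)=\xi_{J(x,x+1/2)}$. Given a vector $g$, a shift $\theta\in\{0,\delta,2\delta,\dots,\frac12\}$ is *quiet* for the stretch $[a,a+L]$ if
$$|\langle g,\xi(a+\theta+j/2)\rangle|\le\tfrac18\qquad\text{for all }j\in[0:2L-2].$$

The idea is as follows. Points at distance $1/2$ clear all rows with $\ell_r\ge1/2$. In a regular stretch, successive gaps between such points have almost opposite vectors, and this produces a quiet shift. Using quiet shifts clears most rows with $\ell_r\ge1/2-\delta$ as well, at almost no extra cost. If many stretches are irregular, the threshold solutions are already cheap.

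> 1. Solve the semidefinite relaxation and compute all distinct threshold solutions.
> 2. Draw a standard Gaussian vector $g$.
> 3. In each regular stretch $[a,a+L]$ that has a quiet shift, choose one, say $\theta$. Place the points $a+\theta+j/2$ for $j\in[0:2L-1]$, and the points $a+\frac14$, $a+L-\frac14$, $a+L$.
> 4. Cut every other stretch, and the remainder, into as few pieces of length at most $\frac12-\delta$ as possible. Place a point at the right end of each piece.
> 5. Let $C$ be the set of selected columns. Add the uncleared rows, and return the cheapest among this solution and those of Step 1.

Figure 2: Algorithm *HALF*.

To remove an additive constant, we run these steps on $\lceil84/\Delta\rceil$ disjoint copies of the input and keep the cheapest of the induced solutions.

**Theorem 4.1.** *There is a constant $c>0$ such that, for every sufficiently large $k$, HALF is a randomized approximation algorithm with ratio*
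$$\frac e{e-1}-\frac c{(\ln k)^5(\ln\ln k)^4}$$
*for $\mathrm{WISP}_k$ with equal column weights, and in particular for $\mathrm{ISP}_k$.*

**Proof.** We derive the theorem from two lemmas, which we prove afterwards.

**Lemma 4.2.** *The set $C$ clears every row with $\ell_r\ge\frac12$, and it clears each row with $\ell_r\ge\frac12-\delta$ with probability at least $\frac34$. If $k$ is large and at most a fraction $\frac1{50}$ of the stretches are irregular, then $\mathbb E|C|\le(2+\delta/3)Y+151$.*

**Lemma 4.3.** *If more than a fraction $\frac1{50}$ of the stretches are irregular, then*
$$\int_{1-\tau}^1\Big(\frac Ys-\kappa(s)\Big)ds\ge\Delta Y-1.$$

We first show that the expected cost of the solution returned in Figure 2 is at most
$$\gamma(Y+Z)-\Delta Y+2.\tag{9}$$
Under the hypothesis of Lemma 4.3, this follows from (2).

Otherwise let $W=[\frac12-\delta,\frac12+\frac\delta3]$, so that $|W|=4\delta/3$. In the average (2), replace the threshold solutions with $s\in W$ by the solution obtained from $C$. For every row,
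$$|W|\cdot\Pr[C\text{ does not clear }r]\le|\{s\in W:s>\ell_r\}|.$$
Indeed, the right side is $|W|$ if $\ell_r<\frac12-\delta$, and it is at least $|W|/4$ if $\ell_r<\frac12$. If $\ell_r\ge\frac12$, the left side vanishes. So the replacement does not increase our bound on the cost of the rows.

For the columns, convexity gives
$$\int_W\frac Ys\,ds\ge\frac{|W|\,Y}{1/2-\delta/3}\ge|W|\Big(2+\frac{4\delta}3\Big)Y.$$
By Lemma 4.2, the new average is thus at most $\gamma(Y+Z)-\gamma|W|(\delta Y-151)$. This implies (9), since $\gamma|W|\delta\ge\Delta$ and $151\gamma|W|\le2$.

If $Y\ge Z/20$, then (9) is at most $(\gamma-\Delta/21)(Y+Z)+2$. If $Y<Z/20$, the same bound holds because
$$T(1/4)\le4Y+\tfrac43Z\le\tfrac32(Y+Z).$$
Now $Y+Z$ is at most the optimum. We may assume that the optimum of the input is at least 1, since otherwise taking all nonempty rows is optimal. Using $\lceil84/\Delta\rceil$ copies therefore gives the ratio $\gamma-\Delta/42$. As $\Delta=\Theta((\ln k)^{-5}(\ln\ln k)^{-4})$, the theorem follows.

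**Proof of Lemma 4.2.** We use the Gaussian tail bound
$$\Pr\big[|\langle g,\xi-\xi'\rangle|\ge h\big]\le2e^{-h^2/(8D)}\qquad\text{if }d(\xi,\xi')\le D.\tag{10}$$

All gaps between the placed points, with $0$ included, have length at most $\frac12$. By Lemma 2.1(b), rows with $\ell_r\ge\frac12$ are cleared.

Let $\frac12-\delta\le\ell_r<\frac12$, and suppose that an interval $I$ of row $r$ is missed. Its span lies in a gap longer than $\frac12-\delta$. It therefore lies in $(x,x+\frac12)$ for some $x=a+\theta+j/2$ with $\theta$ quiet and $j\le2L-2$. In particular $|\langle g,\xi(x)\rangle|\le\frac18$.

Since $x\in\delta\mathbb Z$ and $y(I)\ge\frac12-\delta$, the number $x$ must be the largest multiple of $\delta$ not exceeding the left end of the span. So $x=x_I$ does not depend on $g$. Moreover $I\subseteq J(x_I,x_I+\frac12)$, and (8) gives $d(\xi(x_I),\eta_r)\le\delta$.

Consequently, if row $r$ is not cleared, then either $|\langle g,\eta_r\rangle|\le\frac14$, or $|\langle g,\xi(x_I)-\eta_r\rangle|\ge\frac18$ for one of at most $k$ fixed vectors with $d(\xi(x_I),\eta_r)\le\delta$. By (10), this has probability at most
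$$\frac1{2\sqrt{2\pi}}+2ke^{-1/(512\delta)}\le\frac15+\frac1{20}=\frac14 .$$

To bound $|C|$, fix a regular stretch $[a,a+L]$.

*Claim 1.* $y(J(x,x'))\ge x'-x-4\tau$ for $a\le x\le x'\le a+L$.

As $x$ is not loose, (6) gives $y(J(x,x+1+\tau))\ge1-\tau$. Hence some $F_c$ lies in $[x,x+2\tau]$. We may assume $x'-x>4\tau$. The same argument applied to $x'-2\tau$ gives some $F_{c'}\in[x'-2\tau,x']$. Then $[c+1:c']\subseteq J(x,x')$, which proves the claim.

*Claim 2.* For $a\le x\le a+L-1$,
$$d\big(\xi(x),\xi(x+\delta)\big)\le3\delta\qquad\text{and}\qquad d\big(\xi(x),-\xi(x+\tfrac12)\big)\le12\tau.$$

The two ranges in the first inequality have $y$-value at most $\frac12$, and both contain $J(x+\delta,x+\frac12)$. By Claim 1 and (6), their distance is at most $2\delta+8\tau\le3\delta$.

For the second inequality let $K=J(x,x+1+\tau)$, $J=J(x,x+\frac12)$ and $J'=J(x+\frac12,x+1)$. By (7), $d(\xi_J,-\xi_{K\setminus J})\le3\tau$. Since $J'\subseteq K$ and $y(J\cap J')=0$, Claim 1 gives
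$$y\big((K\setminus J)\triangle J'\big)=y(K)-y(J)-y(J')\le9\tau.$$
Now apply (6) and the triangle inequality.

*Claim 3.* For large $k$, the stretch has a quiet shift with probability at least $\frac{49}{50}$.

Put $G(\theta)=\langle g,\xi(a+\theta)\rangle$. Consider, for all shifts $\theta$, the conditions
$$|G(\theta+j/2)-(-1)^jG(\theta)|\le\tfrac1{16}\quad(j\in[0:2L-2]),\qquad|G(\theta+\delta)-G(\theta)|\le\tfrac1{16}.\tag{11}$$
By Claim 2 and the triangle inequality, the corresponding $d$-distances are at most $24\tau L$ and $3\delta$. By (10), some condition fails with probability at most
$$2L^2e^{-1/(49152\,\tau L)}+2Le^{-1/(6144\,\delta)},$$
which tends to 0 as $k\to\infty$.

Suppose that (11) holds. If $|G(\theta)|>\frac1{16}$ for every shift, then consecutive values of $G$ have the same sign. This gives $|G(0)+G(\frac12)|>\frac18$, contradicting (11) for $\theta=0$, $j=1$. So $|G(\theta)|\le\frac1{16}$ for some shift $\theta$, and this shift is quiet by (11). This proves Claim 3.

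A stretch receives at most $2L+3$ points in Step 3, or at most $2L+5\delta L+1$ points in Step 4. By the hypothesis and Claim 3, the expected fraction of stretches handled in Step 4 is at most $\frac2{50}$. A remainder of length $h<L$ receives at most $2h+151$ points. Altogether,
$$\mathbb E|C|\le\Big(2+\frac3L+\frac\delta5\Big)Y+151\le\Big(2+\frac\delta3\Big)Y+151.\qquad\square$$

**Proof of Lemma 4.3.** We need the following lemma, proved in the appendix.

**Lemma 4.4.** *Let $D=64/\tau^2$, and let $x_1,\dots,x_D$ satisfy $x_{i+1}-x_i\ge L$. There is a set of values $s\in[1-\tau,1]$, of measure at least $\tau/8$, for which every translate of $s\mathbb Z$ meets $\bigcup_i[x_i,x_i+\tau/2]$.*

Use either the even-numbered or the odd-numbered irregular stretches, whichever are more numerous, and pick a loose point in each. This gives $M\ge\lfloor Y/L\rfloor/100$ loose points $x_i$ at mutual distance at least $L$. Call $[x_i,x_i+\tau/2]$ a *window*, and form $\lfloor M/D\rfloor$ disjoint groups of $D$ consecutive windows. Let $n(s)$ count the groups that meet every translate of $s\mathbb Z$.

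Fix $s\in[1-\tau,1]$ and walk from $0$ until passing $Y$. From a point in a window take a *long* step of length $s+\tau/2$. From any other point take a step of length $s$.

The visited points clear every row with $\ell_r\ge s$. Indeed, by Lemma 2.1(b), a missed interval of such a row would lie within a long step. It would then be contained in some $J(x_i,x_i+1+\tau)$. By (8) this gives $z_r>\tau\ge1-s$, a contradiction.

The walk takes a long step in each of the $n(s)$ groups. To see this, note that earlier windows are far to the left of the group, so the walk approaches it along a translate of $s\mathbb Z$. It follows this translate until it meets a window of the group. All these long steps, except possibly the last, end before $Y$. Counting the visited points in $(0,Y]$ gives
$$\kappa(s)\le\frac Ys-\frac\tau2\big(n(s)-1\big).$$
By Lemma 4.4, the integral in question is therefore at least
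$$\frac{\tau^2}{16}\Big\lfloor\frac MD\Big\rfloor-\frac{\tau^2}2\ \ge\ \Delta Y-1 .$$
This proves Lemma 4.3, and with it the theorem. □

*Remark* 4.1. We have not optimized the constants. The guarantee of *HALF* beats that of *BLOCK* only for very large $k$.

## 4.2 Tightness.

We show that, under standard assumptions, the gain in Theorem 4.1 has the right form, although we do not determine the exponent.

A *unique game* is a biregular bipartite graph on $U\cup V$ with a permutation $\pi_{uv}$ of $[1:R]$ on each edge. A labeling $\lambda$ satisfies the edge $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture [9] says that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. We keep it as a hypothesis, so nothing below depends on [14].

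**Theorem 4.5.** *Assume the Unique Games Conjecture. There is a constant $C$ such that, for every sufficiently large fixed $k$, approximating $\mathrm{ISP}_k$ within*
$$\frac e{e-1}-C\,\frac{\ln\ln k}{\ln k}$$
*is NP-hard under randomized reductions.*

For a function $f$ on a product space, $\mathrm{Inf}_a(f)$ is the expected variance of $f$ when all coordinates except $a$ are fixed. Let $\Phi$ be the standard normal distribution function. For standard normals $X,X'$ with correlation $\rho$, put
$$\Gamma_\rho(x,x')=\Pr[X\le\Phi^{-1}(x),\ X'\ge\Phi^{-1}(1-x')].$$
We use the following result of Mossel [13, Theorem 1.14 and Proposition 1.15].

**Lemma 4.6.** *Fix a distribution of a pair of nonconstant bits with correlation in $[0,\rho]$, where $\rho<1$. For each $q>0$ there is an $\iota>0$ with the following property. Let $(b,b')$ consist of any number $R$ of independent such pairs. If $f,h:\{0,1\}^R\to[0,1]$ satisfy $\min(\mathrm{Inf}_a(f),\mathrm{Inf}_a(h))\le\iota$ for all $a$, then*
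$$\mathbb E[f(b)h(b')]\ge\Gamma_\rho(\mathbb Ef,\mathbb Eh)-q.$$

**Proof of Theorem 4.5.** For an integer $m\ge3$ put $\rho=\sqrt{1-1/m}$ and $q=\frac13\Gamma_\rho(\frac1m,\frac1m)$.

The variables $(X'+X)/2$ and $(X'-X)/2$ are independent, with variances at most 1 and at least $1/(4m)$, respectively. The event defining $\Gamma_\rho(\frac1m,\frac1m)$ holds when the first lies in $[-1,1]$ and the second exceeds $1+\sqrt{2\ln m}$. Hence $q\ge e^{-O(m\ln m)}$. We can therefore fix $m=\Theta(\ln k/\ln\ln k)$ such that
$$qk\ge3\cdot m!.\tag{12}$$

For $\omega\in\Omega=[1:m!]$ define a set of at most $P$ gadget columns by
$$S(\omega)=\{\lceil a/P\rceil:\ a\in[1:P\cdot m!],\ a\equiv\omega \bmod m!\}.$$
For uniform $\omega$, this set meets $K_{j,i}$ with probability $p_j=\min(1,P/j)$.

To *thin* a bit vector is to set each coordinate to 0 independently with probability $1/m$. A bit with mean $p\in(0,1)$ and its thinning have positive correlation, whose square is
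$$\frac{(1-1/m)(1-p)}{1-p+p/m}\le\rho^2.$$
Choose $\iota$ so that Lemma 4.6 holds, for every level $j$, for a bit of mean $(1-1/m)p_j$ paired with its thinning. Take a unique game with
$$\zeta\le\min\Big(\frac1{10km},\frac{\iota^2}{4m^3}\Big).$$

We place $n$ gadgets side by side, equally many for each pair $(v,x)\in V\times\Omega^R$. For $u\in U$ and a level $j$, consider the following experiment.

1. Choose uniformly a neighbor $v$ of $u$, a gadget belonging to $v$, and $i\in[1:j]$. Let $x$ be the word of this gadget and $I$ its range $K_{j,i}$.
2. For $a\in[1:R]$, let $c_a=1$ if $S(x_{\pi_{uv}(a)})$ meets $K_{j,i}$, and $c_a=0$ otherwise.
3. Thin $c$ to obtain $b'$, and thin $b'$ to obtain $b$.

The triple $(c,b',b)$ is independent of $(v,i)$. The law $\nu_j$ of $b$ is the product measure with mean $(1-1/m)^2p_j$.

For each $(u,j,b)$ create exactly $n\nu_j(b)/|U|$ rows of that *type*. A suitable $n=O(|U||V|)$ makes all multiplicities integral, and there are $nm$ rows in total. Give each row $k$ intervals, drawn independently from the law of $I$ conditioned on $b$. All weights are 1.

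*Claim 1.* If the game has value at least $1-\zeta$, then with probability at least $\frac9{10}$ the optimum is at most $n(m(1-1/e)+O(1))$.

Let $\lambda$ be an optimal labeling. In each gadget of $(v,x)$ take the columns $S(x_{\lambda(v)})$. A row of type $(u,j,b)$ is cleared if $b_{\lambda(u)}=1$ and all its intervals were drawn through satisfied edges. The expected number of rows that use an unsatisfied edge is at most $k\zeta nm\le n/10$. So, with probability at least $\frac9{10}$, the cost is at most
$$n\Big(P+\sum_j\big(1-(1-1/m)^2p_j\big)+1\Big).$$
The claim follows from (3).

Now suppose that the game has value at most $\zeta$. Fix a set $Q$ of columns before the intervals are drawn. In the experiment for $(u,j)$ put
$$h_{u,j}(b')=\Pr[I\cap Q=\emptyset\mid b'].$$
Call $u$ *exceptional* if $\mathrm{Inf}_a(h_{u,j})>\iota$ for some $a$ and $j$.

*Claim 2.* At most a fraction $1/m$ of $U$ is exceptional.

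Define $h_{v,j}$ in the same way, but with $v$ fixed and $\pi_{uv}$ replaced by the identity. Its total influence is at most $m$. This is clear if $p_j=1$, because the function is then constant. Otherwise $h_{v,j}(b')=\mathbb E[H(c)\mid b']$ for a function $H$ with values in $[0,1]$. In the orthonormal product bases, this conditional expectation multiplies each coefficient of degree $i$ by at most $\rho^i$. The total influence is thus at most $\max_i i\rho^{2i}\le m$.

Consequently, each $v$ has at most $2m^2/\iota$ labels with influence at least $\iota/2$ on some $h_{v,j}$. Give $v$ a random one of these labels, if there is any.

Give an exceptional $u$ a label $a$ with $\mathrm{Inf}_a(h_{u,j})>\iota$. The function $h_{u,j}$ is the average of the permuted functions $h_{v,j}$ over the neighbors $v$. By convexity of influence, at least a fraction $\iota/2$ of them satisfy $\mathrm{Inf}_{\pi_{uv}(a)}(h_{v,j})\ge\iota/2$. In expectation, the labeling thus satisfies at least a fraction $\iota^2/(4m^2)$ of the edges at each exceptional vertex. The choice of $\zeta$ gives the claim.

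Call a row of type $(u,j,b)$ *exposed* if $\Pr[I\cap Q=\emptyset\mid b]>q$.

*Claim 3.* The number of exposed rows plus $|Q|$ is at least $n(m-2)$.

Let $u$ be nonexceptional, and let $f_j(b)$ indicate that type $(u,j,b)$ is not exposed. Then
$$\mathbb E[f_j(b)h_{u,j}(b')]=\Pr[f_j(b)=1,\ I\cap Q=\emptyset]\le q.$$
By Lemma 4.6, for each $j$ we have $\mathbb Ef_j<1/m$ or $\mathbb Eh_{u,j}<1/m$.

Let $j^*$ be the largest level with $\mathbb Eh_{u,j}<1/m$, or 0 if there is none. The ranges of one level are disjoint. So a random gadget of a random neighbor of $u$ contains, on average, at least $j^*(1-1/m)$ columns of $Q$. On each level $j>j^*$, the exposed types have $\nu_j$-measure at least $1-1/m$. These contributions add up to at least $m-1$. Averaging over $u$, and using biregularity and Claim 2, proves Claim 3.

When the intervals are drawn, the exposed rows are cleared by $Q$ independently, each with probability at most $e^{-qk}$. By (12), the probability that some set $Q$ clears $n$ of its exposed rows is at most
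$$2^{n\cdot m!}\,2^{nm}\,e^{-qkn}\le\tfrac1{10}.$$
Outside this event, Claim 3 shows that the optimum is at least $n(m-3)$. Together with Claim 1, this gives a gap of $\gamma-O(1/m)$, as required. □

# 5 Conclusion

For unit demands, the ratio of *STAB* can be improved for every $k\ge2$, also in the presence of weights. For $\mathrm{ISP}_k$ and large $k$, the best gain over $e/(e-1)$ achievable in randomized polynomial time is at least $(\log k)^{-5-o(1)}$. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it is at most $(\log k)^{-1+o(1)}$. The exact exponent remains open, as does an extension of Theorem 4.1 to unequal column weights.

# 6 Appendix.

**Proof of Lemma 3.2.** If $k=2$, then $b=2$ and both sides equal $z$. Let $k\ge3$.

For $b=2$, the right side is at least
$$R_1(z)=(2k-3)\int_0^z(1-(k-1)x)_+\,dx.$$
This function is concave, with $R_1(0)=0$ and $R_1(\frac34)=\frac{2k-3}{2k-2}\ge\frac34$. Since $z<A\le1-\frac3{4e}<\frac34$, we get $R_1(z)\ge z$.

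For $b\ge3$, Bernoulli's inequality gives $\psi_b(x)/(1-x)^2\ge(1-(k-2)x)_+$. So the right side is at least
$$R_2(z)=(2k-3)\int_0^z(1-(k-2)x)_+\,dx.$$
This function is concave and nondecreasing, with $R_2(0)=0$ and
$$R_2\Big(\frac1{k-1}\Big)=\frac{k(2k-3)}{2(k-1)^2}\ge1.$$
Hence $R_2(z)\ge\min(1,(k-1)z)\ge1-(1-z)^{b-1}$. □

**Proof of Lemma 4.4.** Put $h=\tau/4$. Choose $\lambda\in[1,1+\tau]$ and $\varphi\in[0,1)$ uniformly and independently. Let $X$ count the indices $i$ with $\lambda x_i\in[\varphi,\varphi+h]$ modulo 1. Then $\mathbb EX=Dh$.

Given $\lambda$, two indices $i\ne j$ are both counted with probability $(h-\|\lambda(x_i-x_j)\|)_+$, where $\|\cdot\|$ is the distance to the nearest integer. The function $(h-\|\cdot\|)_+$ has period 1 and integral $h^2$ over a period. Its argument is uniform on an interval of length at least $\tau L|i-j|$. So both indices are counted with probability at most $h^2+h^2/(\tau L|i-j|)$. Since our parameters satisfy $1+\ln D\le2L$,
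$$\operatorname{Var}X\le Dh+\frac{2D(1+\ln D)h^2}{\tau L}\le2Dh.$$
Chebyshev's inequality gives $\Pr[X=0]\le2/(Dh)$.

If the points $\lambda x_i$ miss a closed arc of length $2h$ modulo 1, then $X=0$ for a set of $\varphi$ of measure at least $h$. The probability of such a $\lambda$ is therefore at most $2/(Dh^2)=\frac12$.

Take any other $\lambda$ and put $s=1/\lambda\in[1-\tau,1]$. For every $\theta$, some $\lambda x_i$ lies in $[\lambda\theta-\tau/2,\lambda\theta]$ modulo 1. Hence $\theta+s\mathbb Z$ meets $[x_i,x_i+\tau/2]$. These values of $s$ have measure at least $\frac{\tau/2}{(1+\tau)^2}\ge\frac\tau8$. □
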